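\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[a4paper,centering,scale=0.75]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{hypothesis}[proposition]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\mv}{\mathsf{v}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\AA}{\mathcal{A}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Time-uniform stability for stochastic\\ FitzHugh-Nagumo equations on networks}
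\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study reaction-diffusion equations on a finite connected network whose
dynamical Kirchhoff conditions are driven by an additive L\'evy process. The
known bound on the distance between two solutions grows exponentially in time.
For locally Lipschitz, one-sided Lipschitz nonlinearities with superlinear
damping, such as the FitzHugh-Nagumo cubic, we prove bounds that are uniform
in time. No moments of the noise and no smallness of the coefficients are
assumed. Suppose that jumps of absolutely continuous size occur at rate
$\varrho$, and that the one-sided Lipschitz constants allow a linear growth
rate $\eta_*>0$. Then the dependence on the initial datum, in the mean and
uniformly in time, is Lipschitz if $\varrho>\eta_*$. Otherwise it is H\"older
of every order below $\varrho/\eta_*$, and orders above this ratio fail in
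general. Some positive order is obtained for every non-deterministic L\'evy
process with independent coordinates. For such noise we also give a necessary
and sufficient condition for the bound to decay exponentially.
\end{abstract}

\section{Introduction}
This paper is concerned with the dependence on the initial datum for a system
of nonlinear cable equations on a finite network with random input at the
nodes. The model is due to Bonaccorsi, Marinelli and Ziglio \cite{BMZ}. Edges
stand for nerve fibres and nodes for somata, and a L\'evy process describes
the spikes that arrive from the surrounding tissue. The typical reaction term
is the FitzHugh-Nagumo cubic $f(u)=u(u-1)(a-u)$.

The main result of \cite{BMZ}, Theorem 3.7, treats square integrable pure jump
noise and continuous reaction terms of polynomial growth with a one-sided
Lipschitz constant $\eta$. It gives a unique mild solution and the estimate
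\begin{equation}\label{eq:old}
\E|X(t,x)-X(t,y)|_\HH^2\le e^{2\eta t}|x-y|_\HH^2 ,
\end{equation}
where $\HH$ is the $L^2$ space of the network. For a bistable reaction one has
$\eta>0$, so \eqref{eq:old} says nothing after a time of order
$\log(1/|x-y|_\HH)$. Without noise this is unavoidable, because solutions
starting on opposite sides of an unstable equilibrium separate.

We show that noise, even at a single node, can remove the exponential factor.
For a connected network and locally Lipschitz reaction terms with superlinear
damping (Hypotheses \ref{hp1} and \ref{hp2}) we prove estimates of the form
\begin{equation}\label{eq:new}
\E|X(t,x)-X(t,y)|_\HH\le Ce^{-\gamma t}|x-y|_\HH^{\theta},
\qquad t\ge0,\quad |x-y|_\HH\le1,
\end{equation}
with $\gamma\ge0$. The distance on the left is bounded by a deterministic
constant, so its second moment obeys the same bound. Let $\varrho\in[0,\infty]$
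be the rate of the jumps whose size is absolutely continuous in the sense of
Definition \ref{def:rho}. Let $\eta_*$ be the top eigenvalue of the linear
problem obtained by replacing each reaction term by its one-sided Lipschitz
slope. The results are as follows.
\begin{enumerate}
\item Estimate \eqref{eq:new} holds with $\gamma=0$ whenever $0<\theta\le1$
and $\theta\eta_*<\varrho$ (Theorem \ref{th:sharp}). In particular the
dependence is Lipschitz, uniformly in time, if one node receives an
independent stable, gamma or Brownian input of any intensity. The threshold
$\varrho/\eta_*$ cannot be raised (Proposition \ref{pr:opt}). We do not decide
the case $\theta\eta_*=\varrho$.
\item Under Hypothesis \ref{hp3}, which covers every non-deterministic L\'evy
process with independent coordinates, \eqref{eq:new} holds with $\gamma=0$ and
some $\theta>0$, even with the supremum over $t$ inside the expectation
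(Theorem \ref{th:general}).
\item Under the same hypothesis one can take $\gamma>0$ if and only if certain
stationary solutions are ordered (Theorem \ref{th:decay}). If the input at
every node is unbounded in both directions, this happens for all admissible
reaction terms exactly when every diffusion coefficient is quasiconvex, for
instance constant (Theorem \ref{th:shape}).
\end{enumerate}
A time-uniform version of \eqref{eq:old} with $|x-y|_\HH^2$ on the right is
false in general (Remark \ref{rk:square}), and some condition on the noise is
necessary (Remark \ref{rk:noise}).

Well-posedness has been extended in several directions since \cite{BMZ}. We
mention \cite{KS} for multiplicative Gaussian noise on networks, \cite{MS} for
monotone drifts of arbitrary growth with semimartingale noise, and \cite{BP}
for L\'evy noise in spaces of continuous functions. The long-time results for
networks in \cite{ADM,CDHW} assume a dissipative drift. The closest results
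without that assumption concern Gaussian noise on domains. Flandoli, Gess and
Scheutzow \cite{FGS} deduce synchronization of order-preserving systems from
mixing. Butkovsky and Scheutzow \cite{BS} prove exponential synchronization on
a torus when the noise has a strictly positive profile, and Gess and
Tsatsoulis \cite{GT} obtain it uniformly in the initial datum for space-time
white noise. Liu, Xiang and Zhang \cite{LXZ} prove exponential mixing for the
Allen-Cahn equation on an interval with localized noise. In those settings the
initial datum is eventually forgotten, whereas our first two results hold also
when it is not. To our knowledge, no estimate of the form \eqref{eq:new} was
known for non-dissipative equations with noise only at the nodes.

Our proofs use order preservation. For the first result we dominate a change
of the initial datum by a change in the size of one jump, and then average
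over that size. Such averaging over a monotone parameter is familiar from
Wegner estimates \cite{St}. For the other two results we use the splitting
argument of Dubins and Freedman \cite{DF} (see also \cite{BL,BS,GT}) between
stationary solutions that may blow up at the nodes, as in the theory of Keller
and Osserman \cite{Ke,Os}. Stationary solutions also appear as obstructions in
the boundary control of bistable equations \cite{PTZ}.

Section \ref{sec:set} contains the assumptions and the linear theory. In
section \ref{sec:cauchy} we solve the equation path by path, without the
moment and growth conditions of \cite{BMZ}. Section \ref{sec:main} contains
the main results.

\section{The network problem}\label{sec:set}
Let $G$ be a finite connected graph with nodes $\mv_1,\dots,\mv_n$ and $m\ge1$
edges, each parametrized by $\xi\in[0,1]$. We regard $G$ as a compact metric
space and write $u_j$ for the restriction of a function $u$ to the $j$-th
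edge. Put $J_iu=\sum\mu_jc_j(\mv_i)\partial u_j(\mv_i)$, where the sum runs
over the edge ends at $\mv_i$ and $\partial$ is the derivative pointing into
the edge. The system is
\begin{equation}\label{eq:sys}
\partial_tu_j=(c_ju_j')'+f_j(u_j),\qquad
\d u(t,\mv_i)=[J_iu(t)-b_iu(t,\mv_i)]\,\d t+\d L_i(t),
\end{equation}
with continuity at the nodes. The intensities $\sigma_i$ of \cite{BMZ} are
absorbed in $L$, and some coordinates of $L$ may vanish. Inequalities between
vectors or functions, strict ones included, are meant in every coordinate or
at every point. Constants may depend on the coefficients and on the law of $L$.

\begin{hypothesis}\label{hp1}
We have $c_j\in C^1([0,1])$, $c_j>0$, $\mu_j>0$ and $b_i\ge0$. Each $f_j$ is
continuous, and $f_j(u)-\eta_ju$ is nonincreasing for some $\eta_j\in\R$.
\end{hypothesis}

This is assumed throughout, and we fix $\eta>0$ with $\eta\ge\max_j\eta_j$.

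\begin{hypothesis}\label{hp2}
Each $f_j$ is locally Lipschitz, and there are $\kappa_0,\kappa>0$ and
$\sigma>1$ such that $f_j(u)-f_j(v)\le\kappa_0-\kappa(u-v)^\sigma$ for
$u\ge v$.
\end{hypothesis}

Every polynomial of odd degree at least three with negative leading
coefficient satisfies both hypotheses.

The noise $L$ is an arbitrary L\'evy process in $\R^n$,
\[
L(t)=a_0t+qB(t)+\int_{|z|\le1}z\,\tilde N(t,\d z)+\int_{|z|>1}z\,N(t,\d z).
\]
Here $q$ is a symmetric matrix, $B$ is a standard Brownian motion, $N$ is a
Poisson measure with L\'evy measure $\nu$, and $\tilde N$ is its compensated
version.

\begin{definition}\label{def:rho}
A segment $\{a+r\zeta:0\le r\le1\}\subset\R^n$ is \emph{increasing} if
$\zeta\ge0$ and $\zeta\ne0$. A finite measure is \emph{spread} if it is
absolutely continuous with respect to a mixture of uniform laws on increasing
segments. We set $\varrho=\infty$ if the range of $q$ contains a nonzero
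vector $\zeta\ge0$. Otherwise $\varrho$ is the supremum of the masses of the
spread measures $\nu'\le\nu$.
\end{definition}

For example, if $q=0$, then $\varrho=\nu(\R^n)$ when $\nu$ has a density, and
also when the $L_i$ are independent with absolutely continuous L\'evy
measures.

Let $\ell_i^-\le\ell_i^+$ be the endpoints, possibly infinite, of the support
of $L_i(1)$. The next condition is not used in section \ref{ss:spread}.

\begin{hypothesis}\label{hp3}
The process $L$ is not deterministic, that is, $\ell^-\ne\ell^+$. For
$a\in\R^n$ we have $\P(L(1)>a)>0$ if $a<\ell^+$, and $\P(L(1)<a)>0$ if
$a>\ell^-$.
\end{hypothesis}

A non-deterministic $L$ satisfies it if its coordinates are independent, if it
is a real L\'evy process times a vector $\zeta\ge0$, or if $L(1)$ has full
support. A Poisson process acting on one node is allowed.

\subsection{The linear deterministic problem}
Let $\mu$ be the measure on $G$ that equals $\mu_j\,\d\xi$ on the $j$-th edge
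and has unit mass at each node. Put $\HH=L^2(G,\mu)$; its norm is equivalent
to the one in \cite{BMZ}. Put $\BB=L^\infty(G,\mu)$, with norm $\|\cdot\|$. We
write $\chi_i$ for the indicator of $\mv_i$ and identify $z\in\R^n$ with
$\sum z_i\chi_i$. On $\VV=\{u\in C(G):u_j\in H^1(0,1)\text{ for all }j\}$,
which is compactly embedded in $C(G)$, consider the Dirichlet form
\[
\mathfrak a(u,v)=\sum_j\mu_j\int_0^1c_ju_j'v_j'\,\d\xi
+\sum_ib_iu(\mv_i)v(\mv_i).
\]
The associated operator $\AA$ is self-adjoint and nonpositive, and has compact
resolvent. Its domain consists of the $u\in C(G)$ with all $u_j\in H^2(0,1)$.
It acts as $(c_ju_j')'$ on the edges and as $J_iu-b_iu(\mv_i)$ at the nodes.
The semigroup $\TT(t)=e^{t\AA}$ is positive and contractive on $\HH$ and on
$\BB$. Since $G$ is connected, for $t>0$ it maps nonzero nonnegative functions
to a.e.\ positive ones. For these facts see \cite{MR,Ou}. The spectral theorem
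gives
\begin{equation}\label{eq:smooth}
\|\TT(t)x\|+|\TT(t)x|_\VV+t\|\AA\TT(t)x\|\le C(1+t^{-1/2})|x|_\HH .
\end{equation}
By duality $\TT(1)$ is bounded from $L^1(\mu)$ to $\BB$.

Let $\bar\eta$ equal $\eta_j$ on the $j$-th open edge and $0$ at the nodes. We
define $\eta_*$ as the largest eigenvalue of $\AA+\bar\eta$.

\begin{proposition}\label{pr:pos}
The eigenvalue $\eta_*$ has an eigenfunction $\phi_*\in C(G)$ with
$0<\phi_*\le1$. There is $c>0$ with $\TT(t)\chi_i\ge c$ for all $i$ and all
$t\in[1,2]$.
\end{proposition}
\begin{proof}
The variational principle gives an eigenfunction $\phi_*\ge0$. At a zero of
$\phi_*$ all its one-sided derivatives vanish; at a node this holds because
they are nonnegative and $J_i\phi_*=0$. By uniqueness for ODEs the zero set is
open, so it is empty. In the same way $\AA$ has a strictly positive
eigenfunction. Hence, for each $\xi\in G$ and $t>0$, the positive functional
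$x\mapsto(\TT(t/2)x)(\xi)$ on $\HH$ is nonzero. Applying it to the a.e.\
positive function $\TT(t/2)\chi_i$ gives $(\TT(t)\chi_i)(\xi)>0$. We conclude
by continuity in $(t,\xi)$.
\end{proof}

Call $U$ \emph{regular} on $[t_0,t_1)$ if it is continuous in $\HH$ and belongs
to $H^1_{\rm loc}((t_0,t_1);\HH)\cap L^2_{\rm loc}((t_0,t_1);D(\AA))$. Mild
solutions of $\partial_tU=\AA U+g$ with $g\in L^2(t_0,t_1;\HH)$ are regular.

\begin{lemma}\label{le:cp}
Let $U$ be regular, with $U(t_0)\le0$ and $\partial_tU-\AA U\le\eta U$ on
$\{U>0\}$. Then $U\le0$.
\end{lemma}
\begin{proof}
We have $\frac12\frac{\d}{\d t}|U^+|_\HH^2\le-\mathfrak a(U^+,U^+)
+\eta|U^+|_\HH^2$, and Gronwall's lemma applies.
\end{proof}

\section{The pathwise Cauchy problem}\label{sec:cauchy}
Let $F(u)$ equal $f_j(u_j)$ on the edges and $0$ at the nodes. Then
\eqref{eq:sys} reads $\d X=[\AA X+F(X)]\,\d t+\d L$. An \emph{input} is a
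c\`adl\`ag function $\omega:[0,\infty)\to\R^n$ with $\omega(0)=0$. We write
$\|\omega\|_t=\sup_{s\le t}\|\omega(s)\|$ and
$\omega^{(s)}=\omega(s+\cdot)-\omega(s)$.

\subsection{The convolution process}
We use the standard device of subtracting the stochastic convolution
\cite{PZ}. The next lemma supplies the integrability that was left open in
\cite[Remark 3.8]{BMZ}.

\begin{lemma}\label{le:Z}
For each input $\omega$ there is a unique $\HH$-valued c\`adl\`ag function
$Z^\omega$ such that
\begin{equation}\label{eq:Z}
\langle Z^\omega(t),\phi\rangle=\langle\omega(t),\phi\rangle
-\alpha\int_0^te^{-\alpha(t-s)}\langle\omega(s),\phi\rangle\,\d s
\end{equation}
whenever $\AA\phi=-\alpha\phi$. It satisfies
$\|Z^\omega(t)\|\le(n+1)\|\omega\|_t$.
\end{lemma}
\begin{proof}
Uniqueness is clear. If $\omega$ is a step function, take
$Z(t)=\int_0^t\TT(t-s)\,\d\omega(s)$. Then
\[
Z(t)(\mv_i)=\omega_i(t)+\sum_k\int_0^t
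\langle\AA\TT(t-s)\chi_k,\chi_i\rangle\,\omega_k(s)\,\d s .
\]
In an orthonormal eigenbasis $(\phi_l)$ we find
\[
\int_0^\infty|\langle\AA\TT(s)\chi_k,\chi_i\rangle|\,\d s
\le\sum_l|\langle\chi_k,\phi_l\rangle\langle\chi_i,\phi_l\rangle|\le1 .
\]
So the node values on $[0,t]$ are bounded by $M=(n+1)\|\omega\|_t$. The bound
$\|Z\|\le M$ is preserved at the jumps, where only node values change. It is
preserved between the jumps by contractivity. A general input is a locally
uniform limit of step functions, and we pass to the limit by linearity.
\end{proof}

Integration by parts in \eqref{eq:Z} shows that
$Z^\omega(t)=\int_0^t\TT(t-s)\,\d\omega(s)$ if $\omega$ has finite variation,
and that $Z^L$ is the stochastic convolution.

\subsection{Existence and uniqueness}
As in \cite{BMZ}, a \emph{mild solution} is a function $X$ with
$F(X)\in L^1_{\rm loc}([0,\infty);\HH)$ and
\[
X(t)=\TT(t)x+\int_0^t\TT(t-s)F(X(s))\,\d s+Z^\omega(t),\qquad t\ge0.
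\]

\begin{theorem}\label{th:wp}
Under Hypothesis \ref{hp1}, for each input $\omega$ and each $x\in\BB$ there
is a unique mild solution $X(t,x;\omega)$. It is c\`adl\`ag in $\HH$, and its
norm in $\BB$ is bounded on $[0,T]$ in terms of $T$, $\|x\|$ and
$\|\omega\|_T$. Moreover,
\begin{align}
(X(t,x;\omega)-X(t,y;\omega))^+&\le e^{\eta t}\TT(t)(x-y)^+,\label{eq:pt}\\
\|X(t,x;\omega)-X(t,y;\omega)\|&\le Ce^{\eta_*t}\|x-y\|.\label{eq:star}
\end{align}
\end{theorem}
\begin{proof}
A mild solution of $\partial_tU=\AA U+g$, $U(0)=0$, satisfies
$|U(t)|_\HH^2\le2\int_0^t\langle g,U\rangle\,\d s$. This holds for
$g\in L^2(0,T;\HH)$, and by density for $g\in L^1(0,T;\HH)$. Applied to the
difference of two solutions, it gives uniqueness.

If the $f_j$ are Lipschitz, a solution exists by Picard iteration. Let
$M=(n+1)\|\omega\|_T$, and let $\beta$ solve
$\dot\beta=\eta\beta+\max_j\sup_{|r|\le M}|f_j(r)|$ with $\beta(0)=\|x\|$.
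Since $\AA1\le0$, Lemma \ref{le:cp} applies to $\pm(X-Z^\omega)-\beta$ and
gives $\|X(t)\|\le M+\beta(t)$ on $[0,T]$.

In general, let $f_j^k$ be the piecewise linear interpolation of $f_j$ with
mesh $1/k$ on $[-k,k]$, extended by constants. Its slopes are at most $\eta$,
so the corresponding solutions $X^k$ are uniformly bounded on $[0,T]$. Since
$f^k_j\to f_j$ locally uniformly,
\[
|X^k(t)-X^l(t)|_\HH^2\le2\eta\int_0^t|X^k-X^l|_\HH^2\,\d s+o(1)
\qquad(k,l\to\infty).
\]
Thus $X^k$ converges in $\HH$, uniformly on $[0,T]$. The limit is a solution
by dominated convergence.

Finally, apply Lemma \ref{le:cp} to $X(\cdot,x;\omega)-X(\cdot,y;\omega)-V$.
The choice $V=e^{\eta t}\TT(t)(x-y)^+$ gives \eqref{eq:pt}, and the choice
$V=\|x-y\|e^{\eta_*t}\phi_*/\min\phi_*$ gives \eqref{eq:star}.
\end{proof}

By \eqref{eq:pt} the solution map preserves order and is $e^{\eta t}$-Lipschitz
in $\HH$ and in $\BB$. We extend it to $x\in\HH$ by continuity. For $t>0$ it
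is Lipschitz from $\HH$ to $\BB$, by \eqref{eq:smooth}. Uniqueness gives the
flow property
\[
X(s+t,x;\omega)=X(t,X(s,x;\omega);\omega^{(s)}).
\]
The process $X(t,x)=X(t,x;L)$ is adapted by construction, and it is Markov.
Its left limits provide the predictable version used in \cite{BMZ}. We have
thus recovered \eqref{eq:old} for every L\'evy process.

\subsection{Superlinear damping}
From now on Hypothesis \ref{hp2} is in force. For $K\subset\HH$ put
\[
\Delta_K(t;\omega)=\sup_{x,y\in K}\|X(t,x;\omega)-X(t,y;\omega)\| .
\]
We omit $K$ if $K=\HH$, and we omit $\omega$ if $\omega=L$. Suprema over
initial data are measurable, by continuity and the separability of $\HH$.

\begin{lemma}\label{le:basic}
\begin{enumerate}
\item[]
\item[(a)] There is $C_0$ such that $\Delta(t;\omega)\le C_0$ for all $t\ge1$
and all inputs. In particular $\sup_{x\in\HH}\|X(1,x;\omega)\|$ is bounded in
terms of $\|\omega\|_1$.
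\item[(b)] If $\|x\|,\|\omega\|_T,\|\omega'\|_T\le M$, then
\[
\|X(T,x;\omega+\omega')-X(T,x;\omega)\|\le\|Z^{\omega'}(T)\|
+C_{M,T}\int_0^T\|Z^{\omega'}(t)\|\,\d t\le C'_{M,T}\|\omega'\|_T .
\]
\item[(c)] If $\omega'$ is nondecreasing, then
$X(t,x;\omega+\omega')\ge X(t,x;\omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $x,y\in\BB$ the difference $U$ of the two solutions is regular.
Hypothesis \ref{hp2} and Young's inequality give
\[
\frac12\frac{\d}{\d t}|U|_\HH^2+\mathfrak a(U,U)
+\frac\kappa2\sum_j\mu_j\int_0^1|U_j|^{\sigma+1}\le C .
\]
Put $r=(\sigma+3)/2$, so that $2<r<\sigma+1=2(r-1)$. Then
\[
\max|U_j|^r\le\int_0^1|U_j|^r+r\int_0^1|U_j|^{r-1}|U_j'|
\le C\Big(1+\int_0^1|U_j|^{\sigma+1}+\int_0^1|U_j'|^2\Big).
\]
Since $U(t)\in C(G)$ for a.e.\ $t$, this also controls the node values. Hence
$\frac{\d}{\d t}|U|_\HH^2\le C-c|U|_\HH^r$. As $r>2$, we obtain a bound on
$|U(1/2)|_\HH$ that is independent of $x$, $y$ and $\omega$. Now use
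\eqref{eq:pt}, \eqref{eq:smooth} and the flow property.

(b) Both solutions stay in a bounded subset of $\BB$, on which $F$ is
Lipschitz. Apply Gronwall's lemma in $\BB$ and Lemma \ref{le:Z}.

(c) If $\omega'$ is a step function, the difference of the solutions increases
at the jumps of $\omega'$, and Lemma \ref{le:cp} applies between them. The
general case follows from (b).
\end{proof}

Together with \eqref{eq:star}, part (a) gives, for $t\ge1$ and $0<\theta\le1$,
\begin{equation}\label{eq:det}
\|X(t,x;\omega)-X(t,y;\omega)\|\le C\min\{1,e^{\eta_*t}|x-y|_\HH\}
\le Ce^{\theta\eta_*t}|x-y|_\HH^\theta .
\end{equation}

\section{Dependence on the initial datum}\label{sec:main}

\subsection{Noise with a spread component}\label{ss:spread}
We begin with a deterministic estimate: after averaging over one monotone
parameter in the input, the solution is Lipschitz in the initial datum,
uniformly in time.

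\begin{lemma}\label{le:avg}
Let $M\ge1$, and let $x\le y$ belong to $\BB$, with $\|x\|\le M$ and
$\|\omega\|_2\le M$. Let $\iota$ be a nondecreasing input, constant on
$[1,\infty)$, with $1/M\le\|\iota(1)\|\le M$. Then, for $t\ge2$,
\[
\int_{-M}^M\big\langle X(t,y;\omega+r\iota)-X(t,x;\omega+r\iota),1\big\rangle\,\d r
\le C_M\|y-x\|\,\Delta(t-1;\omega^{(1)}).
\]
\end{lemma}
\begin{proof}
Write $X_r=X(\cdot,x;\omega+r\iota)$. Let $|r|\le M$ and $0\le\delta\le1$. By
Lemma \ref{le:basic}(c), $U=X_{r+\delta}-X_r\ge0$. On $[0,2]$ we have
$F(X_{r+\delta})-F(X_r)+kU\ge0$, with $k>0$ depending only on $M$. Variation
of constants for $\AA-k$ and Proposition \ref{pr:pos} give
\[
U(2)\ge\delta\int_{(0,1]}e^{-k(2-s)}\TT(2-s)\,\d\iota(s)\ge\delta/H,
\]
where $H$ depends only on $M$.

Put $\Psi(r)=\langle X_r(t),1\rangle$ and
$D=\mu(G)\Delta(t-1;\omega^{(1)})$. After time $1$ all the solutions in the
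statement are driven by the same increments. So $D$ bounds both the integrand
and the oscillation of $\Psi$. Set $\delta=He^{2\eta}\|y-x\|$. If $\delta>1$,
the integral is at most $2M\delta D$. If $\delta\le1$, then
\[
X(2,y;\omega+r\iota)\le X_r(2)+e^{2\eta}\|y-x\|\le X_{r+\delta}(2),
\]
and the order between the outer terms persists up to time $t$. The integral is
then at most
\[
\int_{-M}^M[\Psi(r+\delta)-\Psi(r)]\,\d r
=\int_0^\delta[\Psi(M+r)-\Psi(-M+r)]\,\d r\le\delta D.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:sharp}
Assume Hypotheses \ref{hp1} and \ref{hp2}, and let $0<\theta\le1$ satisfy
$\theta\eta_*<\varrho$. Then \eqref{eq:new} holds with $\gamma=0$. In
particular, if $\varrho>\eta_*$, then
\[
\sup_{t\ge0}\E|X(t,x)-X(t,y)|_\HH\le C|x-y|_\HH\qquad\text{for all }x,y\in\HH.
\]
More generally, \eqref{eq:new} holds with every
$\gamma\in[0,\varrho-\theta\eta_*)$ such that
$\sup_{t\ge1}e^{\gamma t}\E\Delta(t)<\infty$.
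\end{theorem}
\begin{proof}
We prove the last assertion. It contains the first by Lemma
\ref{le:basic}(a), and the second follows by subdividing the segment from $x$
to $y$. If $\varrho=0$, \eqref{eq:det} suffices. Otherwise fix
$0<\varrho'<\varrho''<\varrho$ with $\varrho'>\gamma+\theta\eta_*$.

\emph{Step 1: marked intervals.} The claim depends only on the law of $L$. If
the range of $q$ contains a nonzero nonnegative vector, we may take
$L=L'+\zeta B_1$. Here $0\ne\zeta\ge0$, and $B_1$ is a real Brownian motion
independent of the L\'evy process $L'$. In this case we call $(k,k+1]$
\emph{marked} if $|B_1(k+1)-B_1(k)|\le M_1$.

In the other case we may take $L=L'+L''$, with independent summands and $L''$
compound Poisson of rate at least $\varrho''$. The process $L''$ jumps by
$a+r\zeta$ at time $s$, where $(s,a,\zeta,r)$ runs over a Poisson process of
intensity
\[
g(a+r\zeta)\,\d s\,\pi(\d a,\d\zeta)\,\d r,\qquad 0\le r\le1,\quad\zeta\ge0,
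\]
and $\pi$ is a finite measure. By truncation we can arrange that $g\le M_1$
and $1/M_1\le\|\zeta\|\le M_1$. We call $(k,k+1]$ marked if $L''$ jumps in it.

In both cases, for a suitable $M_1$, the intervals are marked independently,
and each is unmarked with probability at most $e^{-\varrho''}$. Let
$(\mathcal F_t)$ be the filtration generated by the processes just introduced.

\emph{Step 2: the first good interval.} Call an integer $k\ge1$ \emph{good} if
$(k,k+1]$ is marked and $\|L^{(l)}\|_1\le M$ for $l=k-1,k,k+1$. Let $\tau$ be
the first good integer. We claim that, for $M$ large,
\begin{equation}\label{eq:tau}
\P(\tau>k)\le Ce^{-\varrho'k}.
\end{equation}
Let $\alpha,\beta>0$ and $p_M=\P(\|L\|_1>M)$, and suppose $\tau>k$. Either
$\|L^{(l)}\|_1>M$ for more than $\beta k$ indices $l\in\{0,\dots,k+1\}$, or at
most $3\beta k$ of the intervals $(1,2],\dots,(k,k+1]$ are marked. A union
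bound and the exponential Chebyshev inequality give
\[
\P(\tau>k)\le2^{k+2}p_M^{\beta k}
+e^{3\alpha\beta k}(e^{-\varrho''}+e^{-\alpha})^k .
\]
Choosing $\alpha$ large, then $\beta$ small, and then $M$ large proves
\eqref{eq:tau}.

\emph{Step 3: averaging.} Replacing $x,y$ by $x\wedge y$ and $x\vee y$, we may
assume $x\le y$. Put $d=|x-y|_\HH$ and
$Y(t)=\langle X(t,y)-X(t,x),1\rangle\ge0$. Let $1\le k\le t-2$. The event
\[
A_k=\{\tau>k-2,\ \|L^{(k-1)}\|_1\le M\}
\]
belongs to $\mathcal F_k$. On $A_k$, Lemma \ref{le:basic}(a) bounds
$\|X(k,x)\|$ by a constant. We claim that, on $A_k$,
\begin{equation}\label{eq:cond}
\E\big[Y(t);\,(k,k+1]\text{ marked},\ \|L^{(k)}\|_2\le2M\,\big|\,\mathcal F_k\big]
\le C\|X(k,y)-X(k,x)\|\,\E\Delta(t-k-1).
\end{equation}
Freeze $x'=X(k,x)$ and $y'=X(k,y)$, and put
\[
R(\omega)=\langle X(t-k,y';\omega)-X(t-k,x';\omega),1\rangle\,
1_{\{\|\omega\|_2\le2M\}} .
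\]
In the Poisson case, bound the indicator of being marked by the number of
jumps of $L''$ in the interval. The Mecke formula \cite[Theorem 4.1]{LP} says
that weighting a Poisson process by its number of points amounts to adding one
point and integrating it against the intensity. So the left side of
\eqref{eq:cond} is at most
\[
M_1\int_0^1\d s\int\pi(\d a,\d\zeta)\;
\E\int_0^1R\big(L+a1_{[s,\infty)}+r\zeta1_{[s,\infty)}\big)\,\d r .
\]
The inner integral vanishes unless $\omega=L+a1_{[s,\infty)}$ satisfies
$\|\omega\|_2\le2M+M_1$. Lemma \ref{le:avg} with $\iota=\zeta1_{[s,\infty)}$
now gives \eqref{eq:cond}, because $\omega^{(1)}=L^{(1)}$.

In the Gaussian case write $L=\omega+B_1(1)\iota$ with
$\iota(s)=\zeta\min(s,1)$. The variable $B_1(1)$ has a bounded density and is
independent of $\omega$. Integrating over $|B_1(1)|\le M_1$ and using Lemma
\ref{le:avg} gives \eqref{eq:cond} in the same way.

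\emph{Step 4: summation.} By \eqref{eq:det}, \eqref{eq:tau} and
\eqref{eq:cond},
\[
\E[Y(t);\tau=k]\le Cd^\theta e^{(\theta\eta_*-\varrho')k}e^{-\gamma(t-k)},
\qquad
\E[Y(t);\tau>t-2]\le Cd^\theta e^{(\theta\eta_*-\varrho')t}.
\]
Since $\varrho'>\gamma+\theta\eta_*$, summation gives
$\E Y(t)\le Cd^\theta e^{-\gamma t}$ for $t\ge1$. By \eqref{eq:pt} and the
boundedness of $\TT(1):L^1(\mu)\to\BB$, we have
$\|X(t+1,y)-X(t+1,x)\|\le CY(t)$. This proves \eqref{eq:new} for $t\ge2$. For
$t\le2$ it follows from \eqref{eq:pt}.
\end{proof}

Our examples use $A(u-u^3)$ with $A>0$. After an affine change of the unknown,
this is a multiple of the FitzHugh-Nagumo cubic with $a=1/2$.

\begin{proposition}\label{pr:opt}
On any network let $f_j(u)=A(u-u^3)$ and $\eta_j=A$ for all $j$. Let $L$ be a
compound Poisson process whose L\'evy measure is spread and has mass
$\varrho<\eta_*$. Then \eqref{eq:new} fails for every $\theta>\varrho/\eta_*$
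and every $\gamma\ge0$.
\end{proposition}
\begin{proof}
Let $0<d<1$ and $t=\eta_*^{-1}\log(1/d)$. With probability
$d^{\varrho/\eta_*}$ the input vanishes on $[0,t]$, and then $X(t,0)=0$. Let
$\dot\beta=\eta_*\beta-A\beta^3$ with $\beta(0)=d$. Since $0<\phi_*\le1$, the
function $V=\beta\phi_*$ satisfies $\partial_tV\le\AA V+F(V)$. On the same
event, Lemma \ref{le:cp} therefore gives $X(t,d\phi_*)\ge\beta(t)\phi_*$.
Solving for $\beta^{-2}$ we find $\beta(t)^{-2}\le1+A/\eta_*$. Hence
$\E|X(t,d\phi_*)-X(t,0)|_\HH\ge cd^{\varrho/\eta_*}$.
\end{proof}

\subsection{Stationary barriers}
Hypothesis \ref{hp3} is assumed from here on, except in Remark \ref{rk:noise}.
All hypotheses are preserved under $u\mapsto-u$. Each statement below thus has
a mirror image, which we use freely.

Put $\Lambda=\{\lambda\in\R^n:\ell^-\le\lambda\le\ell^+\}$. Call an input
\emph{admissible} if $(t-s)\ell^-\le\omega(t)-\omega(s)\le(t-s)\ell^+$ for all
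$s<t$. Since $L(1)$ is a sum of $k$ independent copies of $L(1/k)$, we have
$\ell^-\le kL(1/k)\le\ell^+$ a.s. By right continuity, almost every path of
$L$ is admissible.

\begin{definition}
Let $\lambda\in[-\infty,\infty]^n$. A \emph{$\lambda$-equilibrium} is a
continuous function $w:G\to[-\infty,\infty]$ with the following properties. If
$\lambda_i$ is infinite, then $w(\mv_i)=\lambda_i$. Away from these nodes $w$
is finite and $C^2$ on each edge, and $(c_jw_j')'+f_j(w_j)=0$. If $\lambda_i$
is finite, then $J_iw-b_iw(\mv_i)+\lambda_i=0$.

An \emph{upper barrier} is an $\ell^+$-equilibrium, and a \emph{lower barrier}
is an $\ell^-$-equilibrium.
\end{definition}

Upper barriers are bounded below, and lower barriers are bounded above.

\begin{lemma}\label{le:bar}
Let $w$ be an upper barrier.
\begin{enumerate}
\item[(a)] If $x\le w$ and $\omega$ is admissible, then $X(t,x;\omega)\le w$
for all $t$.
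\item[(b)] If $v\le w$ is a $\lambda$-equilibrium with
$\lambda\in\Lambda\cup\{\ell^-\}$ and $\lambda\ne\ell^+$, then $v<w$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By truncation and Lemma \ref{le:basic}(b), it suffices to treat $x\in\BB$
and inputs of the following form: $\omega_i(t)-\ell_i^+t$ is a nonincreasing
step function if $\ell_i^+<\infty$, and $\omega_i$ is any step function
otherwise. Let $\|X\|\le M$ on $[0,T]$. Choose a smooth nondecreasing $\psi$
that is the identity on $(-\infty,M+1]$ and is constant on $[M+2,\infty]$.
Then $\psi(w)\in D(\AA)$, and $U=X-\psi(w)$ satisfies $U(0)\le0$. Near any
point where $U>0$ we have $\psi(w)=w$. Hence, between the jumps,
$\partial_tU-\AA U=F(X)-F(w)\le\eta U$ on $\{U>0\}$, and Lemma \ref{le:cp}
applies. The jumps preserve $U\le0$, since upward jumps occur only at nodes
where $\psi(w)>M$. So $U\le0$, and hence $X\le w$.

(b) The set $\{v=w\}$ is closed, and both functions are finite on it. At a
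point of this set inside an edge we have $(w-v)'=0$. At a node $\mv_i$ of the
set, the inward derivatives of $w-v$ are nonnegative and
$J_i(w-v)=\lambda_i-\ell_i^+\le0$. So they all vanish, and
$\lambda_i=\ell_i^+$. By uniqueness for ODEs the set is open. If it were
nonempty it would be all of $G$, which would force $\lambda=\ell^+$.
\end{proof}

For $\lambda\in\R^n$ let $\Phi^\lambda_tx$ be the solution with input
$\omega(t)=\lambda t$.

\begin{lemma}\label{le:grad}
The map $\Phi_1^\lambda$ sends bounded subsets of $\BB$ to relatively compact
subsets of $C(G)$. As $t\to\infty$, each orbit $\Phi_t^\lambda x$ has a
$\lambda$-equilibrium as a limit point in $C(G)$.
\end{lemma}
\begin{proof}
By \eqref{eq:smooth} the image of a bounded set is bounded in $\VV$. By Lemma
\ref{le:basic}(a), $u(t)=\Phi_t^\lambda x$ is therefore bounded in $\VV$ for
$t\ge2$. Let $W_j'=-f_j$. The function
$\frac12\mathfrak a(u,u)+\sum_j\mu_j\int_0^1W_j(u_j)-\langle\lambda,u\rangle$
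is bounded for $t\ge2$, and its derivative is $-|\partial_tu|_\HH^2$. So along
some sequence $t_k\to\infty$ the functions $u(t_k)$ converge uniformly and
$\AA u(t_k)+F(u(t_k))+\lambda\to0$ in $\HH$. Since $\AA$ is closed, the limit
is a $\lambda$-equilibrium.
\end{proof}

\begin{lemma}\label{le:least}
Let $v$ be a lower barrier, the constant $-\infty$, or a
$\lambda'$-equilibrium with $\lambda'\in\Lambda$. Then there is a least upper
barrier $v^\uparrow\ge v$. If $g\in C(G)$ and $g<v^\uparrow$, there are
$\lambda\in\Lambda$ and $T>0$ such that $\Phi_T^\lambda x\ge g$ for all
$x\in\BB$ with $x\ge v$.
\end{lemma}
\begin{proof}
Let $\lambda^k\in\Lambda$ increase to $\ell^+$, with $\lambda^1\ge\lambda'$ in
the third case. Fix $k$ and write $\Phi=\Phi^{\lambda^k}$. The set
$P=\{x\in\BB:x\ge v\}$ is invariant under $\Phi$, by Lemma \ref{le:bar}(a) or
Lemma \ref{le:basic}(c). Each of its elements dominates one of the functions
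$x_l=v\vee(-l)\in P$. By Lemma \ref{le:basic}(a), $\Phi_1x_l$ decreases to
some $y\in P$, and $y\le\Phi_1x$ for all $x\in P$. Consequently
$\Phi_ty=\lim_l\Phi_1\Phi_tx_l\ge y$, so the orbit of $y$ is nondecreasing. By
Lemma \ref{le:grad} it converges uniformly to a $\lambda^k$-equilibrium
$e^k\ge v$.

The sequence $e^k$ is nondecreasing by Lemma \ref{le:basic}(c). An upper
barrier above $v$ lies above some $x_l$, and hence above every $e^k$. It
therefore suffices to show that $w=\lim e^k$ is an upper barrier. Indeed, the
last assertion then follows, because $e^k>g$ for some $k$ by compactness of
$G$, and $\Phi_{t+1}x\ge\Phi_ty$ for $x\in P$.

We use the argument of Keller and Osserman. Let $h=\xi(1-\xi)$ and
$\beta=2/(\sigma-1)$, so that $(c_j(h^{-\beta})')'\le Ch^{-\beta\sigma}$. At a
positive maximum of $e^k_j-Rh^{-\beta}$ we would have
\[
\kappa R^\sigma h^{-\beta\sigma}-\kappa_0-f_j(0)\le-f_j(e_j^k)
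\le CRh^{-\beta\sigma},
\]
which is impossible for large $R$. So $e^k_j\le Rh^{-\beta}$ for all $k$. It
follows that $w$ is finite and solves the equation inside each edge.

Now fix a node $\mv_i$, and parametrize each incident half edge by $[0,1/2]$,
starting at $\mv_i$. Since $e^k\ge e^1$, we have
$(c_j(e_j^k)')'=-f_j(e^k_j)\ge-C$. Integrating twice gives
\[
c_j(0)(e_j^k)'(0)\int_0^{1/2}c_j^{-1}\,\d\xi\le e_j^k(1/2)-e^k(\mv_i)+C .
\]
If $e^k(\mv_i)\to\infty$, this shows that
$\lambda_i^k=b_ie^k(\mv_i)-J_ie^k\to\infty$. If $e^k(\mv_i)$ stays bounded,
the maximum principle bounds $e^k$ on the half edges, and the equation bounds
it in $C^2$ there. Then $\lambda_i^k$ is bounded, and the node condition
passes to the limit. Thus $w(\mv_i)=\infty$ exactly when $\ell_i^+=\infty$. At
such a node $w$ is continuous, because it is lower semicontinuous.
\end{proof}

The mirror statement defines the greatest lower barrier $w^\downarrow\le w$. A
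\emph{cell} is a set
\[
[v,w]=\{x\in\HH:v\le x\le w\},
\]
where $v$ is a lower barrier, $w=v^\uparrow$ and $v=w^\downarrow$. Cells are
invariant under admissible inputs. If $w$ is any upper barrier, then
$w^\downarrow\le w^{\downarrow\uparrow}\le w$, so
$[w^\downarrow,w^{\downarrow\uparrow}]$ is a cell.

\subsection{General impulsive noise}
A process with large jumps need not stay close to a given straight line. We
show that it can still imitate, from one side, the effect of any constant
input in $\Lambda$. Part (a) of the next lemma goes back to Simon \cite{Si};
we include a proof because the construction is needed for (b).

\begin{lemma}\label{le:supp}
\begin{enumerate}
\item[]
\item[(a)] There is $\lambda^0\in\Lambda$ such that
$\hat L(t)=L(t)-\lambda^0t$ satisfies $\P(\|\hat L\|_T<\eps)>0$ for all
$T,\eps>0$.
\item[(b)] For $x\in\BB$, $\lambda\in\Lambda$ and $T,\eps>0$ we have
$\P(X(T,x)\ge\Phi_T^\lambda x-\eps)>0$.
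\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\Pi$ be the orthogonal projection onto the subspace
\[
S=\Big\{v\in\R^n:qv=0,\ \int_{|z|\le1}|v\cdot z|\,\nu(\d z)<\infty\Big\},
\]
and put $\lambda^0=a_0-\int_{|z|\le1}\Pi z\,\nu(\d z)$. Then $\Pi\hat L$ is
the sum of its jumps. We prove that
\begin{equation}\label{eq:ball}
\P\Big(\sup_{t\le T}\|\hat L(t)-ty\|<\eps\Big)>0\qquad\text{for all }y\in S^\perp.
\end{equation}
The case $y=0$ gives (a), including $\lambda^0\in\Lambda$.

Fix $\delta\in(0,1)$. Consider the vectors
$qh+\int_{|z|\le\delta}(1-\Pi)z\,\vartheta(z)\,\nu(\d z)$, where $h\in\R^n$
and $\vartheta$ is measurable, vanishes near $0$ and satisfies
$|\vartheta|\le1/2$. They form a convex subset of $S^\perp$. By the definition
of $S$, no nonzero linear functional on $S^\perp$ is bounded above on this
subset, so it is all of $S^\perp$. Choose $h$ and $\vartheta$ so that the
vector equals $y+\int_{\delta<|z|\le1}(1-\Pi)z\,\nu(\d z)$.

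On $[0,T]$, give $B$ the drift $h$ and replace $\nu$ by
$(1+\vartheta)1_{\{|z|\le\delta\}}\nu$. The new law is absolutely continuous
with respect to the old one, since $\nu$ is altered only on a set of finite
measure. Under the new law,
\[
\hat L(t)-ty=qB'(t)+M_\delta(t)+t\int_{|z|\le\delta}\Pi z\,(1+\vartheta(z))\,\nu(\d z).
\]
Here $B'$ is a Brownian motion, and $M_\delta$ is an independent martingale
with $\E|M_\delta(T)|^2\le2T\int_{|z|\le\delta}|z|^2\nu(\d z)$. As
$\delta\to0$, the last two terms tend to zero in probability, uniformly on
$[0,T]$. The first stays in any ball around $0$ with positive probability.
This proves \eqref{eq:ball}.

(b) Let $\Gamma$ be the set of $z\in\R^n$ for which there is $M$ such that
\[
\P\big(\|\hat L\|_\delta\le M,\ \|\hat L(\delta)-z\|<\delta'\big)>0
\qquad\text{for all }\delta,\delta'>0 .
\]
It is closed under addition, and it contains $S^\perp$ by \eqref{eq:ball}. It
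also contains each $z\ne0$ in the support of $\nu$. To see this, split off the
jumps that lie in a small ball around $z$. With positive probability there is
exactly one of them in $[0,\delta]$. The independent remainder has property
(a), since it coincides with $\hat L$ whenever $\|\hat L\|_\delta$ is small.
Hence $\Pi z=z-(1-\Pi)z\in\Gamma$ as well. Since $\Pi\hat L$ is the sum of its
jumps, $\hat L(1)\in\overline\Gamma$ a.s.

Let $h=T/k\le1$, with $k$ an integer, and put
$z_h=h(\lambda-\lambda^0)-h^2(1,\dots,1)$. Then $\lambda^0+z_h<\ell^+$, so
Hypothesis \ref{hp3} provides $z\in\Gamma$ with $z>z_h$. Let $n_h(t)$ be the
number of points $t_l=(l-\frac12)h$, $1\le l\le k$, in $[0,t]$, and put
$\omega(t)=\lambda^0t+n_h(t)z$. On $[0,T]$ we have
\[
\omega(t)=\lambda t+n_h(t)(z-z_h)+O(h),
\]
where the error does not depend on $z$. By Lemma \ref{le:basic}(b) and (c), we
can fix $h$ so small that $X(T,x;\omega)\ge\Phi_T^\lambda x-\eps/2$.

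Put $\omega'=L-\omega$ and $I=\bigcup_l[t_l,t_l+\delta)$, where $\delta<h/2$.
Use (a), the definition of $\Gamma$ and the independence of increments. With
positive probability, $\|\omega'\|_T\le M'$ and $\|\omega'(t)\|\le\delta$ on
$[0,T]\setminus I$, where $M'$ does not depend on $\delta$. On this event
$\|Z^{\omega'}\|\le(n+1)M'$ on $[0,T]$. For $t\in[0,T]\setminus\overline I$,
Lemma \ref{le:Z} also gives
\[
\|Z^{\omega'}(t)\|\le(n+1)\delta
+\int_{I\cap[0,t]}\|\AA\TT(t-s)\omega'(s)\|\,\d s .
\]
By \eqref{eq:smooth}, for each $t\notin\{t_1,\dots,t_k\}$ the right side has a
deterministic bound that tends to zero with $\delta$. By Lemma
\ref{le:basic}(b) and dominated convergence,
$\|X(T,x)-X(T,x;\omega)\|\le\eps/2$ on this event if $\delta$ is small.
\end{proof}

\begin{lemma}\label{le:push}
Let $v$ and $g<v^\uparrow$ be as in Lemma \ref{le:least}. For some $T$,
\[
\P\big(X(T,x)\ge g\text{ for all }x\in\HH\text{ with }x\ge v\big)>0 .
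\]
If $v$ is a lower barrier or $-\infty$, this holds for all large $T$.
\end{lemma}
\begin{proof}
Choose $\eps>0$ with $g+\eps<v^\uparrow$. Lemmas \ref{le:least} and
\ref{le:supp}(b) give $T_0$ such that $\P(X(T_0,x)\ge g)>0$ for each bounded
$x\ge v$. If $v$ is bounded, take $x=v$ and use order preservation.

If $v$ is a lower barrier or $-\infty$, the set $\{x\ge v\}$ is invariant. By
Lemma \ref{le:basic}(a) there is $l$ such that, with positive probability,
$X(1,x)\ge v\vee(-l)$ for all $x\ge v$. Independence of increments gives the
claim for $T=T_0+1$. For larger $T$, apply this on the last $T_0+1$ units of
time.
\end{proof}

The following condition involves only stationary equations:
\begin{equation}\label{eq:B}
\text{every lower barrier lies below every upper barrier.}\tag{B}
\end{equation}

\begin{proposition}\label{pr:sync}
Let $K$ be a cell, or let $K=\HH$ and assume \eqref{eq:B}. Then
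$\E\sup_{t\ge1}e^{\gamma t}\Delta_K(t)<\infty$ for some $\gamma>0$.
\end{proposition}
\begin{proof}
Write $K=[v,w]$, with $v=-\infty$ and $w=\infty$ in the second case. By Lemma
\ref{le:bar}(b) we have $w^\downarrow<v^\uparrow$. Choose $g\in C(G)$ strictly
between these functions; then $g\in K$. By Lemma \ref{le:push} there are
$T,p>0$ such that each of the events $\{X(T,x)\ge g\text{ for all }x\in K\}$
and $\{X(T,x)\le g\text{ for all }x\in K\}$ has probability at least $p$.

For $t\ge1$ put $\psi_t(x)=\E\langle X(t,x)-X(t,0),1\rangle$. This function is
continuous and nondecreasing, and it is bounded by $C_0\mu(G)$. For $x,y\in K$,
\begin{align*}
\psi_{t+T}(x)-\psi_{t+T}(y)&=\E\psi_t(X(T,x))-\E\psi_t(X(T,y))\\
&\le\big[p\psi_t(g)+(1-p)\sup\nolimits_K\psi_t\big]
-\big[p\psi_t(g)+(1-p)\inf\nolimits_K\psi_t\big].
\end{align*}
Hence $\osc_K\psi_t\le Ce^{-2\gamma t}$ for some $\gamma>0$.

The bounded elements of $K$ are dense in $K$. For large $l$, each of them lies
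between $v\vee(-l)\in K$ and $w\wedge l\in K$. Order preservation and monotone
convergence give
\[
\E\sup_{x,y\in K}|X(t,x)-X(t,y)|_{L^1(\mu)}\le\osc_K\psi_t .
\]
By \eqref{eq:pt} and the boundedness of $\TT(1):L^1(\mu)\to\BB$, it follows
that $\E\Delta_K(t+1)\le Ce^{-2\gamma t}$. Since
$\Delta_K(t+s)\le e^{\eta s}\Delta_K(t)$, we conclude by summing over integer
times.
\end{proof}

\begin{proposition}\label{pr:abs}
There are cells $K_1,\dots,K_N$ and constants $r,p>0$ and $T\ge2$ with the
following property. For each $x\in\HH$, with probability at least $p$, the map
$X(T,\cdot)$ sends the whole ball $\{y:|y-x|_\HH\le r\}$ into one of these
cells.
\end{proposition}
\begin{proof}
We first fix $x\in\BB$. We show that, with positive probability, some ball of
$\BB$ around $x$ is sent into a fixed cell at a fixed time. Since
$\ell^-\ne\ell^+$, we may assume by symmetry that $\lambda^0\ne\ell^+$. Let
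$e$ be a $\lambda^0$-equilibrium that is a limit point of
$\Phi_t^{\lambda^0}x$. Put $w=e^\uparrow$ and
$K=[w^\downarrow,w^{\downarrow\uparrow}]$. By Lemma \ref{le:bar}(b) there are
$g\in C(G)$ and $\eps>0$ with
\[
e+\eps<w,\qquad w^\downarrow<g<g+\eps<w^{\downarrow\uparrow}\le w .
\]
By Lemma \ref{le:push} there is $T_2$ with $\P(X(T_2,e)\ge g+\eps)>0$. Put
$\eps'=\eps\exp(-\eta T_2)$. Each of the following events has positive
probability.
\begin{enumerate}
\item At a suitable time $T_1$, a small ball around $x$ is sent into
$\{y:\|y-e\|\le\eps'\}$. This follows from Lemmas \ref{le:supp}(a) and
\ref{le:basic}(b).
\item At time $T_2$, the set $\{y:\|y-e\|\le\eps'\}$ is sent into
$[w^\downarrow,w]$. The lower bound comes from the choice of $T_2$ and
$\eps'$, and the upper bound from Lemma \ref{le:bar}(a).
\item At a suitable time $T_3$, the set $[w^\downarrow,w]$ is sent into
$[w^\downarrow,g]\subset K$. This follows from the mirror images of Lemmas
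\ref{le:push} and \ref{le:bar}(a).
\end{enumerate}
Concatenating the three events proves the local claim. By invariance it also
holds at all later times.

By Lemma \ref{le:basic}(a), there is $M$ such that
$\sup_{x\in\HH}\|X(1,x)\|\le M$ with positive probability. By Lemma
\ref{le:grad}, the closure $\mathcal C$ of
$\Phi_1^{\lambda^0}(\{\|x\|\le M\})$ in $C(G)$ is compact. So finitely many
open balls from the local claim cover $\mathcal C$. There is $\delta>0$ such
that each ball of radius $2\delta$ centred in $\mathcal C$ lies in one of
them. By Lemmas \ref{le:supp}(a) and \ref{le:basic}(b), with positive
probability $X(2,x)$ is within $\delta$ of $\mathcal C$ for every $x\in\HH$.
Choose $r$ so that $|y-x|_\HH\le r$ implies $\|X(2,y)-X(2,x)\|<\delta$.
Conditioning at time $2$ completes the proof.
\end{proof}

\begin{theorem}\label{th:general}
Under Hypotheses \ref{hp1}, \ref{hp2} and \ref{hp3} there are $C,\theta>0$
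such that
\[
\E\sup_{t\ge0}|X(t,x)-X(t,y)|_\HH\le C|x-y|_\HH^\theta
\qquad\text{whenever }|x-y|_\HH\le1 .
\]
\end{theorem}
\begin{proof}
Let $d=|x-y|_\HH>0$. The supremum is bounded by a deterministic constant, so
we may assume that $d$ is small. Take $r,p,T$ from Proposition \ref{pr:abs},
and put $k=\lfloor\log(1/d)/(4\eta T)\rfloor\ge1$. Up to time $2kT$ the two
solutions are at distance at most $\sqrt d\le r$.

Apply Proposition \ref{pr:abs} at the times $0,T,\dots,(k-1)T$. Outside an
event of probability at most $(1-p)^k$, the two solutions lie in the same cell
$K_l$ at time $kT$. In that case their distance in $\BB$ at any time $t\ge2kT$
is at most $\max_l\Delta_{K_l}(t-kT;L^{(kT)})$. Proposition \ref{pr:sync}
gives
\[
\E\sup_{t\ge0}|X(t,x)-X(t,y)|_\HH\le\sqrt d+C(1-p)^k+Ce^{-\gamma kT},
\]
and each term is bounded by a constant times a positive power of $d$.
\end{proof}

\subsection{Exponential decay}

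\begin{theorem}\label{th:decay}
Assume Hypotheses \ref{hp1}, \ref{hp2} and \ref{hp3}. Then \eqref{eq:new}
holds for some $\theta,\gamma>0$ if and only if \eqref{eq:B} holds. In that
case, for every $\theta\in(0,1]$ with $\theta\eta_*<\varrho$, it holds with
some $\gamma>0$.
\end{theorem}
\begin{proof}
Under \eqref{eq:B}, Proposition \ref{pr:sync} gives
$\E\Delta(t)\le Ce^{-\gamma t}$ for $t\ge1$. The geometric mean of this bound
and the one in Theorem \ref{th:general} has the form \eqref{eq:new}. The last
assertion follows from Theorem \ref{th:sharp}, after decreasing $\gamma$.

If \eqref{eq:B} fails, some lower barrier $v$ exceeds some upper barrier $w$
on a nonempty open set. The sets $\{x\ge v\}$ and $\{y\le w\}$ are nonempty,
invariant, and at positive distance in $\HH$. On the other hand,
\eqref{eq:new} with $\gamma>0$ implies $\E|X(t,x)-X(t,y)|_\HH\to0$ for all $x$
and $y$, by subdividing the segment between them.
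\end{proof}

Recall that a continuous function on $[0,1]$ is \emph{quasiconvex} if, for
some $\xi_*\in[0,1]$, it is nonincreasing on $[0,\xi_*]$ and nondecreasing on
$[\xi_*,1]$. Uniform and tapering fibres have quasiconvex diffusion
coefficients. The obstruction in part (b) below is the blocking of fronts by
variable diffusion; compare \cite{FH}.

\begin{theorem}\label{th:shape}
Assume Hypotheses \ref{hp1}, \ref{hp2} and \ref{hp3}, and let
$\ell_i^\pm=\pm\infty$ for all $i$.
\begin{enumerate}
\item[(a)] If every $c_j$ is quasiconvex, then \eqref{eq:B} holds. If moreover
$\varrho>\eta_*$, there are $C,\gamma>0$ such that
$\E|X(t,x)-X(t,y)|_\HH\le Ce^{-\gamma t}|x-y|_\HH$ for all $t\ge0$ and
$x,y\in\HH$.
\item[(b)] If some $c_j$ is not quasiconvex, then \eqref{eq:B} fails when
$f_j(u)=A(u-u^3)$ on that edge and $A$ is large enough.
\end{enumerate}
\end{theorem}
\begin{proof}
We work on one edge and drop the index $j$.

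(a) Let $W'=-f$. A lower barrier $v$ tends to $-\infty$ at both ends of the
edge, so it attains its maximum $\alpha$ at an interior point $\xi_0$. The
function $\EE=\frac12cv'^2-W(v)$ satisfies $\EE'=-\frac12c'v'^2$. By
quasiconvexity, on one of the intervals $(0,\xi_0]$ and $[\xi_0,1)$ the
function $c$ does not decrease as we move away from $\xi_0$. On that interval
$\EE\le\EE(\xi_0)$, that is,
\begin{equation}\label{eq:W}
W(v)\ge W(\alpha)+\tfrac12cv'^2 .
\end{equation}
There $v$ takes every value in $(-\infty,\alpha]$, so $W\ge W(\alpha)$ on this
half-line. Likewise, if $\beta$ is the minimum of an upper barrier on the
edge, then $W\ge W(\beta)$ on $[\beta,\infty)$.

Suppose $\beta<\alpha$. Then $W(\alpha)=W(\beta)=\min W$, and $f(\beta)=0$. By
\eqref{eq:W} there is a point where $v=\beta$ and $v'=0$. Uniqueness for ODEs
gives $v\equiv\beta$, which is absurd. So $\alpha\le\beta$, and \eqref{eq:B}
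holds. The estimate follows from Theorem \ref{th:decay}.

(b) There are $0<\xi_1<\xi_2<1$ with $c'(\xi_1)>0>c'(\xi_2)$. Fix $k,\delta>0$
with $c'\le-k$ on $[\xi_2,\xi_2+\delta]\subset(0,1)$. Write $A=\eps^{-2}$,
$W(u)=\frac14(1-u^2)^2$ and $\alpha=1-\eps$. To the right of $\xi_2$, solve
\[
\eps^2(cv')'=W'(v),\qquad v(\xi_2)=\alpha,\quad v'(\xi_2)=0 .
\]
As long as $\xi\le\xi_2+\delta$, the function
$\EE=\frac12\eps^2cv'^2-W(v)$ satisfies $\EE'\ge\frac12k\eps^2v'^2$. Its
initial value is $-W(\alpha)\ge-\eps^2$. The solution starts decreasing, and
while $0\le v<\alpha$ we have
\[
\tfrac12\eps^2cv'^2\ge W(v)-W(\alpha)\ge\tfrac18(\alpha-v)(1-v).
\]
So $v$ reaches $0$ within a distance $O(\eps\log(1/\eps))$. While it crosses
$[0,1/2]$ we have $|v'|\ge k_1/\eps$, and $\EE$ gains at least $2k_2\eps$,
where $k_1,k_2>0$ do not depend on $\eps$. From then on $\EE\ge k_2\eps$, if
$\eps$ is small. Hence $v$ reaches $-\infty$ within a further distance
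\[
C\eps\int_{-\infty}^0(W(u)+k_2\eps)^{-1/2}\,\d u=O(\eps\log(1/\eps)).
\]
For small $\eps$ this happens before $\xi_2+\delta$.

Do the same to the left of $\xi_1$. Put $v=\alpha$ on $[\xi_1,\xi_2]$ and
$v=-\infty$ on the rest of $G$. Where $v$ is finite, it is locally $H^2$ and
satisfies $(cv')'+f(v)\ge0$. The mirror image of the proof of Lemma
\ref{le:bar}(a) needs only this inequality, so $\{x\ge v\}$ is invariant under
every input. Since $f$ is odd, so is $\{y\le-v\}$. Solutions in these two sets
differ by at least $2\alpha$ on $[\xi_1,\xi_2]$ at all times. By Proposition
\ref{pr:sync}, \eqref{eq:B} fails.
\end{proof}

\begin{remark}\label{rk:square}
If \eqref{eq:B} fails, the bound
$\sup_t\E|X(t,x)-X(t,y)|_\HH^2\le C|x-y|_\HH^\theta$ for $|x-y|_\HH\le1$ is
false for every $\theta>1$. Thus, for $\varrho>\eta_*$, the exponent $1$ that
Theorem \ref{th:sharp} gives for the second moment is optimal in general.

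To see this, note first that distinct cells $[v,w]$ and $[\tilde v,\tilde w]$
are at positive distance. Otherwise $\tilde v\le w$ and $v\le\tilde w$, which
gives $\tilde v\le w^\downarrow=v$ and likewise $v\le\tilde v$. Now take $x$
and $y$ whose solutions stay apart, as in the proof of Theorem \ref{th:decay},
and divide the segment between them into $k$ equal parts. By Propositions
\ref{pr:sync} and \ref{pr:abs}, the solutions from all division points a.s.\
enter one of $K_1,\dots,K_N$, and those from $x$ and $y$ enter different
cells. So do those from some pair of consecutive points. Fatou's lemma then
gives $k\cdot Ck^{-\theta}\ge c>0$ for all large $k$, whence $\theta\le1$.
\end{remark}

\begin{remark}\label{rk:noise}
It is not enough that $L$ be non-deterministic. Take a star with three edges,
with $c_j=\mu_j=b_i=1$ and $f_j(u)=A(u-u^3)$, where $A>\pi^2$. Drive the first
leaf by any real L\'evy process and the second leaf by its negative, with no
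input elsewhere. By symmetry and uniqueness, $X(t,0)$ vanishes on the third
edge. For a constant $\eps>0$ we therefore have $X(t,\eps)\ge0$ there, the
endpoints included. Let $\dot\beta=(A-\pi^2)\beta-A\beta^3$ with
$\beta(0)=\eps$. The comparison principle on that edge gives
$X(t,\eps)\ge\beta(t)\sin\pi\xi$, and $\beta(t)\to(1-\pi^2/A)^{1/2}$ for every
$\eps>0$. Hence no modulus of continuity is valid uniformly in time.
\end{remark}

\end{document}
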